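\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\krank}{krank}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}

\title{Identifiability of Complete and Overcomplete Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse component analysis (SCA), or dictionary learning, one writes a data matrix as $M=DB$, where $D$ has $r$ columns (the atoms) and each column of $B$ has at most $k$ non-zero entries. For linearly independent atoms, Cohen and Gillis proved that this decomposition is essentially unique once every hyperplane spanned by atoms contains $\lfloor r(r-2)/(r-k)\rfloor+1$ data points in general position. For overcomplete dictionaries, the best known guarantee of this deterministic kind needs $(k-1)\binom rk+1$ points per support. We extend the theorem of Cohen and Gillis to subspaces of any dimension and to overcomplete dictionaries, and show that their number of points per hyperplane is optimal for all $2\le k<r$. Our main result removes the binomial term. If any $36k^2$ atoms are independent, then $k$ independent points on each of $\mathcal O(r^2\log r)$ supports guarantee uniqueness, whatever the values of their non-zero coefficients and with no assumption on the competing dictionary. The number $k$ is optimal. Under the classical assumption that any $2k$ atoms are independent, no number of points depending only on $k$ suffices.
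\end{abstract}

\section{Introduction}

Since the work of Olshausen and Field~\cite{OF}, learned dictionaries have been used to interpret data, the atoms standing for sources or features. This only makes sense if the data determine the atoms. We study this question without noise and in the \emph{deterministic} scenario: uniqueness must hold for all coefficients that meet explicit rank conditions, with no exceptional set of measure zero.

In this scenario, Cohen and Gillis~\cite{CG} showed that polynomially many samples suffice for (under)complete dictionaries. They left open the tightness of their bound for general $k$. They also left open the overcomplete case, where the direct adaptation of their argument brings back a binomial coefficient. This paper addresses both questions.

Section~\ref{sec:form} introduces the model, reviews earlier results and constructs non-identifiable instances. Section~\ref{sec:main} proves two theorems. Theorem~\ref{th:1} contains \cite[Theorem~1]{CG} as a special case and is tight for all values of its parameters. Its proof is short but, like the model of~\cite{CG}, it imposes the same independence condition on the true and on the competing dictionary. Theorem~\ref{th:2}, our main result, allows any competing dictionary. It also replaces general position by a plain rank condition, with the smallest possible number of points per support.

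\section*{Notations}

We write $[r]=\{1,\dots,r\}$, and a $k$-set is a subset of $[r]$ with $k$ elements. The support of a vector $x$ is $\supp(x)$, the unit vectors are $e_i$, and $\R^K$ is the space of vectors of $\R^r$ supported in $K$. The \emph{supports of a subspace} are the supports of its vectors. For dictionaries $D,D'$ with columns $d_i,d'_i$, let
\[
V_S=\spann\{d_i : i\in S\},\qquad V'_T=\spann\{d'_i : i\in T\}.
\]
The Kruskal rank $\krank(D)=\operatorname{spark}(D)-1$ is the largest $\sigma\le r$ such that any $\sigma$ atoms are linearly independent. It equals $\min(p,r)$ for almost every $D\in\R^{p\times r}$. Logarithms are natural.

\section{Formalism, previous results and geometric intuition}\label{sec:form}

Throughout, $2\le k<r$. A \emph{decomposition} of $M\in\R^{p\times n}$ is a pair $(D,B)$ such that
\begin{equation}\label{eq:model}
\textbf{SCA:}\qquad M=DB,\quad D\in\R^{p\times r},\quad B\in\R^{r\times n},\quad \|b_i\|_0\le k\ \text{ for all } i .
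\end{equation}
We allow $r>p$. The low-rank model of~\cite{CG} is the case $\rank(M)=r$, in which the dictionary of every decomposition has Kruskal rank $r$.

\subsection{Identifiability}

Two decompositions are \emph{equivalent} if they differ by a permutation and a scaling of the atoms and of the rows of $B$. A decomposition is \emph{essentially unique} if all decompositions of $M$ are equivalent to it.

We say that an $s$-set $S$ \emph{carries $N$ points in general position} if $B$ has $N\ge s$ columns in $\R^S$, any $s$ of which are independent. When the atoms indexed by $S$ are independent, this means that the corresponding columns of $M$ have spark $s+1$.

\subsubsection{State-of-the-art results}

Cohen and Gillis \cite[Theorem~1]{CG} proved essential uniqueness when
\begin{itemize}
\item $\rank(M)=r$, and
\item every $(r-1)$-set carries $\lfloor r(r-2)/(r-k)\rfloor+1$ points in general position.
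\end{itemize}
For $k=r-1$ this is $k^2$ points per hyperplane, which they showed to be optimal.

For overcomplete dictionaries with $\krank(D)\ge 2k$, Aharon, Elad and Bruckstein~\cite{AEB} use $(k+1)\binom rk$ points together with a global non-degeneracy assumption. Hillar and Sommer~\cite{HS} removed that assumption, using $k\binom rk^2$ points. To our knowledge, the best deterministic result is that of Garfinkle and Hillar \cite[Theorem~1]{GH}. Call a family $\cH$ of subsets of $[r]$ \emph{separating} if, for every $i$, the members containing $i$ intersect in $\{i\}$; this is their singleton intersection property. Their theorem gives essential uniqueness when
\begin{itemize}
\item $\krank(D)\ge 2k$, and
\item every member of a regular separating family of $k$-sets carries $(k-1)\binom rk+1$ points in general position.
\end{itemize}
It also covers noise and somewhat weaker conditions on $D$. They point out that their sample size is polynomial only under further restrictions, such as a fixed $k$.

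Other polynomial bounds answer different questions. Those of~\cite{SWW,AV} rely on random coefficient values. Those of~\cite{HH,SH} identify $D$ as the minimizer of a criterion based on volume and the $\ell_1$ norm, which does not by itself exclude other solutions of~\eqref{eq:model}.

\subsubsection{Examples and lower bounds on the number of points}

Given $(D,B)$, let
\begin{equation}\label{eq:shear}
D'=[d_1,\ d_2-d_1,\ \dots,\ d_r-d_1],
\end{equation}
and let $B'$ be $B$ with its first row replaced by the sum of all rows. Then $DB=D'B'$. If $\krank(D)\ge3$, then $d_2-d_1$ is not a multiple of an atom of $D$, so uniqueness fails whenever $B'$ has $k$-sparse columns. Note that $D'$ has full column rank if $D$ does.

\begin{example}[$k-1$ points on every support]\label{ex:1}
For every $k$-set $S$, take $k-1$ independent vectors with support exactly $S$. When $1\notin S$, choose them with entries summing to zero. Then $B'$ has $k$-sparse columns.
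\end{example}

The same change of dictionary accommodates more points if their zeros are placed with care. Let
\[
N(s,k)=\left\lfloor\frac{s^2-1}{s+1-k}\right\rfloor+1\qquad(k\le s<r).
\]
Thus $N(k,k)=k^2$, and $N(r-1,k)$ is the bound of Cohen and Gillis. The use of Hall's theorem below comes from the construction of sparse generator matrices for MDS codes~\cite{DSDY}.

\begin{lemma}\label{lem:tight}
For all $2\le k\le s<r$, there is a matrix $B$ such that every $s$-set carries $N(s,k)-1$ points in general position, and both $B$ and $B'$ have $k$-sparse columns.
\end{lemma}

\begin{proof}
Let $N=N(s,k)-1\ge s+1$. Let $Z_0,\dots,Z_s$ be distinct intervals of $s-1$ consecutive elements of $\mathbb Z/N\mathbb Z$. We first construct row vectors $g_0,\dots,g_s\in\R^N$ such that $g_a$ vanishes on $Z_a$, $g_0=g_1+\dots+g_s$, and the matrix with rows $g_1,\dots,g_s$ has no zero $s\times s$ minor.

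Any $b$ of the intervals, $1\le b\le s$, share at most $s-b$ elements. Indeed, if they share one, cut the circle there; their complements become $b$ distinct intervals of length $N-s+1$ on a line, and cover at least $N-s+b$ elements. Now take any $s$ of the intervals as the prescribed zeros of the rows of an $s\times N$ matrix. Within any $s$ columns, any $b$ rows have free entries in at least $b$ columns. By Hall's theorem, generic free entries make all maximal minors non-zero.

For $X\in\R^{s\times N}$, let $\nu_a(X)\in\R^s$ be the vector of cofactors orthogonal to the columns indexed by $Z_a$. For the matrix just built, the $s$ corresponding vectors $\nu_a$ are non-zero multiples of the unit vectors. Hence, for generic $X$, all maximal minors are non-zero and any $s$ of $\nu_0,\dots,\nu_s$ are independent. The linear relation between these $s+1$ vectors then has no zero coefficient, so suitable non-zero multiples $g_a$ of $\nu_a^TX$ have the required properties.

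For each $s$-set $S$, we form a block of $N$ columns of $B$ by placing $g_1,\dots,g_s$ in the rows indexed by $S$. It remains to choose the intervals. For real $\xi$, let $Z(\xi)=\{\lfloor\xi\rfloor+1,\dots,\lfloor\xi\rfloor+s-1\}$. Then $c\in Z(\xi)$ if and only if $\xi\in[c-s+1,c)$ modulo $N$.

\emph{Case 1: $1\notin S$.} Take $Z_a=Z(aN/(s+1))$. These intervals are distinct, and each $c$ lies in at least $\lfloor (s^2-1)/N\rfloor\ge s+1-k$ of them. So at most $k$ of $g_0,\dots,g_s$ are non-zero at $c$.

\emph{Case 2: $1\in S$.} Put $g_1$ in the first row. Take $Z_a=Z((a-1)N/s)$ for $a\ge1$ and $Z_0=Z(-\varepsilon)$ for a small $\varepsilon>0$. These intervals are distinct because $N>s$. From $(s+1)(s-k)<s(s+1-k)$ we get the strict inequality $(s-k)N/s<s-1$. So each $c$ lies in at least $s-k$ of $Z_1,Z_2,\dots,Z_s$, and also in at least $s-k$ of $Z_0,Z_2,\dots,Z_s$.

In both cases, the blocks of $B$ and $B'$ have $k$-sparse columns.
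\end{proof}

The next lemma shows that a bound independent of $r$ needs more than $\krank(D)\ge2k$. It uses the group law of a singular rational curve, a familiar source of extremal configurations in incidence geometry; see~\cite{LS}.

\begin{lemma}\label{lem:curve}
Let $N\ge k\ge2$. For all large enough $r$, there are non-equivalent decompositions $DB=D'B'$ with $\krank(D)=\krank(D')=2k$, such that every $k$-set $S$ carries $N$ points in general position, all with support exactly $S$.
\end{lemma}

\begin{proof}
To a node $u=\exp(\mathrm i\phi)$, associate the atom
\[
\gamma(u)=(1,\cos\phi,\sin\phi,\dots,\cos(k-1)\phi,\sin(k-1)\phi,\cos k\phi)\in\R^{2k}.
\]
Up to a fixed complex change of basis, $u^k\gamma(u)=(u,u^2,\dots,u^{2k-1},1+u^{2k})$. Take $2k$ distinct nodes $u_a$ and let $Q(u)=\prod_a(u-u_a)$. The first $2k-1$ coordinates force the coefficients of a relation between the vectors $u_a^k\gamma(u_a)$ to be proportional to $1/(u_aQ'(u_a))$. With these coefficients, the last coordinate equals $1-1/Q(0)$ by the residue theorem. So the $2k$ atoms are dependent if and only if $\prod_au_a=1$.

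Let $\omega=\exp(2\pi\mathrm i/r)$, and let $\zeta$ have modulus one and not be a root of unity. Give $D$ the nodes $\zeta\omega^i$ and $D'$ the nodes $\zeta^{-1}\omega^i$, $i\in[r]$. Both have Kruskal rank $2k$, and no two of the $2r$ atoms are parallel.

Fix $S$, with nodes $v_1,\dots,v_k$, and let $c=1/\prod_iv_i$. If $u_1,\dots,u_{k-1}$ are nodes of $D'$, so is $u_k=c/(u_1\cdots u_{k-1})$. If these $k$ nodes are distinct, the above relation gives a real point of $V_S$ that is $k$-sparse in $D'$. Let $P(u)=\prod_{a\le k}(u-u_a)$. Up to a common factor, and non-zero factors depending only on $S$ and $i$, the coefficients of this point in $D$ are $1/P(v_i)$. So it lies in a given hyperplane of $V_S$ exactly when
\begin{equation}\label{eq:laurent}
\sum_i\mu_i\prod_{i'\ne i}P(v_{i'})=0,
\end{equation}
for some $\mu\ne0$ determined by the hyperplane.

When $u_1,\dots,u_{k-1}$ range over all non-zero complex numbers, $(P(v_i))_i$ ranges over an affine hyperplane of $\mathbb C^k$. This hyperplane misses the origin because $\prod_iv_i\neq c$, so no non-zero homogeneous polynomial vanishes on all of it. The left side of~\eqref{eq:laurent} is therefore a non-zero Laurent polynomial in $u_1,\dots,u_{k-1}$.

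Choose the $N$ points one at a time. To stay in general position, each must avoid at most $2^N$ hyperplanes. Multiply the corresponding Laurent polynomials and $\prod_{a<b}(u_a-u_b)$. The product is non-zero and its exponents are bounded in terms of $k$ and $N$. For large $r$, it cannot vanish on all $(k-1)$-tuples of nodes of $D'$, so a suitable point exists.
\end{proof}

\section{Identifiability of SCA}\label{sec:main}

\subsection{Definitions and properties}

The proof of Theorem~\ref{th:2} will use two facts on the supports of a subspace. The first is a standard deletion--contraction count.

\begin{lemma}\label{lem:count}
Let $L\subseteq\R^r$ have dimension at most $j$ and contain $\R^E$, where $|E|=m$. For any $k\ge1$, at most $\binom{j+k-1}{k}-\binom{m+k-1}{k}$ of the $k$-sets not contained in $E$ are supports of $L$.
\end{lemma}

\begin{proof}
We use induction on $j+k$. If $L=\R^E$, there is nothing to count. Otherwise $j>m$, and some coordinate $i\notin E$ is not identically zero on $L$. The supports avoiding $i$ are supports of $\{x\in L:x_i=0\}$, and contribute at most $\binom{j+k-2}{k}-\binom{m+k-1}{k}$. Those containing $i$ become distinct supports of size $k-1$ when coordinate $i$ is set to zero. They contribute at most $\binom{j+k-2}{k-1}$, trivially if $k=1$, and by induction with $E=\emptyset$ otherwise. Adding the two bounds gives the result.
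\end{proof}

The second fact is that most supports of size $k$ use only a few coordinates. The proof follows Karger's idea of sampling successive disjoint bases of a matroid~\cite{K}.

\begin{lemma}\label{lem:core}
Let $L\subseteq\R^r$ have dimension at most $j$, where $\lambda=j/k>1$, and let $w\ge1$ be an integer. There is a set $K$ with $|K|\le wj$ that contains all but at most
\[
j(j+1)\,\lambda^{-w}\,(1-1/\lambda)^{-k}\binom jk
\]
of the supports of $L$ of size $k$.
\end{lemma}

\begin{proof}
Let $f_i$ be the $i$th coordinate, viewed as a linear form on $L$. For $a=1,\dots,w$, let $E_a$ be the span of the $f_i$ with $i\notin K_1\cup\dots\cup K_{a-1}$, and let $K_a$ index a basis of $E_a$ among these forms. Put $K=K_1\cup\dots\cup K_w$.

Let $R\subseteq[r]$ contain each index independently with probability $1/\lambda$, and let $\Sigma$ be the union of the supports of $L\cap\R^R$. Define
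\[
W_a=\spann\{f_i:i\in(K_1\cup\dots\cup K_a)\setminus R\},\qquad \Delta_a=\dim\big((E_a+W_a)/W_a\big),
\]
with $W_0=0$ and $\Delta_0=j$. Condition on $R\cap(K_1\cup\dots\cup K_{a-1})$. Since the spaces $E_a$ decrease, we can select at most $\Delta_{a-1}$ indices in $K_a$ whose forms span $E_a$ modulo $W_{a-1}$. Then $\Delta_a$ is at most the number of selected indices that fall in $R$. Hence $\mathbb E\Delta_w\le j\lambda^{-w}$.

If $\Delta_w=0$, every $f_i$ with $i\notin K$ lies in $W_w$, and thus vanishes on $L\cap\R^R$. Therefore
\[
\Pr(\Sigma\not\subseteq K)\le j\lambda^{-w}.
\]

Now let $S$ be a support of size $k$. Choose a set $Q$ of at most $j$ indices outside $S$ whose forms span all $f_i$ with $i\notin S$. If $S\subseteq R$ and $Q\cap R=\emptyset$, then $\Sigma=S$. So
\[
\Pr(\Sigma=S)\ge\lambda^{-k}(1-1/\lambda)^j\ge\frac{(1-1/\lambda)^k}{(j+1)\binom jk},
\]
because $k$ is a mode of the binomial law with parameters $j$ and $k/j$. The events $\Sigma=S$ are disjoint, and the two estimates give the result.
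\end{proof}

\subsection{Main identifiability results}

The first theorem applies the double counting of \cite[Lemma~3]{CG} only to those atoms of the competitor that a given subspace actually uses. The atoms are then recovered by intersection, as in~\cite{GH}.

\begin{theorem}\label{th:1}
Let $k\le s<r$, and let $M=DB=D'B'$ be two decompositions whose dictionaries have Kruskal rank at least $\min(r,k(s+1))$. Suppose that, for $B$, every member of a separating family of $s$-sets carries $N(s,k)$ points in general position. Then the two decompositions are equivalent.
\end{theorem}

\begin{proof}
Fix a member $S$, and let $Y$ consist of the $N=N(s,k)$ corresponding columns of $B'$. Any $s$ of them are independent, since their images under $D'$ form a basis of $V_S$. For each column $y$ of $Y$, there is thus a combination $\tilde y$ of the first $s$ columns with $D'y=D'\tilde y$. As $y-\tilde y$ has at most $\min(r,k(s+1))$ non-zero entries, $y=\tilde y$. So $\rank(Y)=s$, and a non-zero row of $Y$ has at most $s-1$ zeros.

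Let $U(S)$ index the non-zero rows of $Y$, and let $u=|U(S)|\ge s$. Counting the zeros in these rows gives $N(u-k)\le u(s-1)$. If $u\ge s+1$, then
\[
N\le\frac{u(s-1)}{u-k}\le\frac{s^2-1}{s+1-k},
\]
which is false. Hence $u=s$ and $V_S=V'_{U(S)}$.

Both Kruskal ranks are at least $\min(r,2s)$. So, in either dictionary, the spans of two sets of at most $s$ atoms meet in the span of their common atoms. Intersecting over the members $S\ni i$ shows that the line spanned by $d_i$ is spanned by an atom of $D'$. Thus $D'=D$ up to permutation and scaling, and $B'=B$ follows from $\krank(D)\ge\min(r,2k)$.
\end{proof}

\subsubsection{Tightness of Theorem~\ref{th:1}}

For $s=r-1$, Theorem~\ref{th:1} is the theorem of Cohen and Gillis. By Lemma~\ref{lem:tight}, $N(s,k)$ cannot be lowered for any $2\le k\le s<r$, even for complete dictionaries. In particular, their number of points per hyperplane is exactly optimal at every sparsity level $k\geq 2$.

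The freedom to choose $s$ matters, because \emph{the hypothesis with $s=r-1$ cannot be met when $2\le k<\sqrt{r-1}$}. Indeed, if an $s$-set carries $N$ points in general position, counting zeros gives
\begin{equation}\label{eq:cap}
N(s-k)\le s(s-1).
\end{equation}
Since $r(r-2)=(r+k-2)(r-k)+k(k-2)$, we have $N(r-1,k)\ge r+k-1$. Then~\eqref{eq:cap} gives $(r-1)^2-k^2\le(r-1)(r-2)$, that is, $k^2\ge r-1$.

Conversely, if $N\ge s$ satisfies~\eqref{eq:cap}, such points exist: apply Hall's theorem as in Lemma~\ref{lem:tight} to $s$ evenly spaced intervals. So the choice $s=k$, with $k^2$ points, is always available. If $r\ge(2k-1)^2$, so is $s=2k-1$, with $4k-3$ points. In that case, cover $[r]$ by at most $2r/s^2$ grids of size $s\times s$. Their rows and columns form a separating family, as in~\cite{GH}, and Theorem~\ref{th:1} applies with fewer than $8r$ samples and Kruskal rank $2k^2$.

\subsubsection{Stronger identifiability result}

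When $D$ is overcomplete, Theorem~\ref{th:1} says nothing about a competitor with short linear dependencies between its atoms. The next theorem excludes all competitors.

\begin{theorem}\label{th:2}
Let $36k^2\le\sigma\le r$. There is a family $\cH$ of at most
\[
h=\left\lceil 1000\,k^2r^2\log(2r)/\sigma\right\rceil
\]
$k$-sets such that, for all $p$ and $n$, a decomposition $(D,B)$ is essentially unique whenever
\begin{enumerate}
\item $\krank(D)\ge\sigma$, and
\item for each $S\in\cH$, the matrix $B$ has $k$ linearly independent columns with support exactly $S$.
\end{enumerate}
A family of $h$ independent uniformly random $k$-sets has this property with probability at least $1-1/r$.
\end{theorem}

The family is drawn once. The dictionary and the coefficients may then be chosen adversarially. The number of samples is $kh=\mathcal O(kr^2\log r)$, and it is $\mathcal O(k^3r\log r)$ when $\sigma$ is proportional to $r$. By Example~\ref{ex:1}, $k-1$ columns per support would not suffice, even on all supports.

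The idea is to stop treating each $V_S$ separately. A competitor has as many $k$-sets of atoms as $D$ does, and we show that, on average, each of them serves fewer than two of the spaces $V_S$. Many spaces $V_S$ must therefore be served by a single $k$-set, and this forces the atoms to agree.

\begin{definition}
Let $D,D'\in\R^{p\times r}$. An atom of $D$ is \emph{missing} if it is not a multiple of an atom of $D'$. A $k$-set $T$ is a \emph{partner} of a $k$-set $S$ if $Dx\in V'_T$ for some $x$ with $\supp(x)=S$. A $k$-set $S$ is \emph{blocking} if it has at most one partner and $V_S\ne V'_T$ for all $k$-sets $T$. For $J\subseteq[r]$, let $\cF(J)$ be the family of $k$-sets that have a partner contained in $J$.
\end{definition}

If $DB=D'B'$ are decompositions and $\krank(D)\ge k$, then \emph{a set $S$ satisfying condition~2 is not blocking}. Indeed, each of its $k$ columns provides a partner. If these all equal $T$, then $V_S\subseteq V'_T$, with equality by dimension.

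In the next two lemmas, $\krank(D)\ge36k^2$ and $D'$ is arbitrary. Let
\[
L(K,J)=\{x\in\R^K: Dx\in V'_J\}.
\]
Every member of $\cF(J)$ contained in $K$ is a support of $L(K,J)$, and
\begin{equation}\label{eq:dim}
|K|\le36k^2\quad\Longrightarrow\quad\dim L(K,J)\le|J|,
\end{equation}
since $D$ is then injective on $\R^K$.

\begin{lemma}\label{lem:glue}
If $j=|J|\le2k^2$, there is a set $K$ with $|K|\le18k^2$ that contains all but at most $\frac{j}{160k^3}\binom jk$ members of $\cF(J)$.
\end{lemma}

\begin{proof}
Suppose first that $j\le18k$. Pick members of $\cF(J)$ one by one, each not contained in the union of the previous ones. Vectors with these supports are independent. Since $k(j+1)\le36k^2$, \eqref{eq:dim} shows that at most $j$ members can be picked. Their union has at most $18k^2$ elements and contains every member.

For $18k<j\le2k^2$, we use induction on $j$. Let $\lambda=j/k>18$ and $w=\lfloor18k^2/j\rfloor\ge9$, and write the bound of Lemma~\ref{lem:core} as $\delta\binom jk$. We have $k<\lambda(w+1)/18$, so
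\[
(1-1/\lambda)^{-k}\le\exp\frac{k}{\lambda-1}\le\exp\frac{w+1}{17}.
\]
Using $j(j+1)\le2k^2\lambda^2$, we obtain
\[
k^4\delta\le2k^6\lambda^{2-w}\exp\frac{w+1}{17}\le2\Big(\frac{w+1}{18}\Big)^6\,18^{8-w}\exp\frac{w+1}{17}.
\]
The last expression decreases for $w\ge9$ and is below $0.006$ at $w=9$. Hence $\delta\le1/(160k^4)$.

For $a\in J$, let $K_a$ be the set given by induction for $J\setminus\{a\}$. Fix a partner $T_S\subseteq J$ for each $S\in\cF(J)$. Draw distinct $a_0,\dots,a_k\in J$ uniformly at random, and let $a(S)$ be the first of them outside $T_S$. It is uniform on $J\setminus T_S$, and $S\in\cF(J\setminus\{a(S)\})$. So the expected number of $S$ with $S\not\subseteq K_{a(S)}$ is at most
\[
\frac{j}{j-k}\cdot\frac{j-1}{160k^3}\binom{j-1}{k}=\frac{j-1}{160k^3}\binom jk .
\]
Fix $a_0,\dots,a_k$ for which the number of such $S$ is within this bound.

We now merge $K_{a_0},\dots,K_{a_k}$ one at a time. Let $C_0=K_{a_0}$. Given $C_{t-1}$ with at most $18k^2$ elements, the space $L(C_{t-1}\cup K_{a_t},J)$ has dimension at most $j$ by~\eqref{eq:dim}. Lemma~\ref{lem:core} gives a set $C_t$ with $|C_t|\le wj\le18k^2$ that contains all but $\delta\binom jk$ of the members of $\cF(J)$ lying in $C_{t-1}\cup K_{a_t}$. The $k$ merges lose at most $\frac1{160k^3}\binom jk$ further members, so $K=C_k$ has the required property.
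\end{proof}

\begin{lemma}\label{lem:key}
If $q\ge1$ atoms of $D$ are missing, then a fraction at least $\frac1{20}\min(1,kq/r)$ of all $k$-sets is blocking.
\end{lemma}

\begin{proof}
Let $I$ index the missing atoms. Permute and scale the atoms of $D'$ so that $d'_i=d_i$ for $i\notin I$. Let $F$ be the number of $k$-sets that meet $I$. Since
\[
F\Big/\binom rk\ge1-(1-q/r)^k\ge\tfrac12\min(1,kq/r),
\]
it suffices to show that at least $F/10$ of them are blocking.

\emph{Step 1: a local count.} Let $J\subseteq[r]$ have size $j=2k^2$. Put $E=J\setminus I$ and $m=|E|$, and let $t(J)=\binom jk-\binom mk$ be the number of $k$-subsets of $J$ that meet $I$. We claim that
\begin{equation}\label{eq:local}
|\{S\in\cF(J):S\cap I\ne\emptyset\}|\le1.675\,t(J).
\end{equation}
If $m=j$, then $V'_J=V_J$. By the assumption on $\krank(D)$, every member of $\cF(J)$ is contained in $J$, so both sides are zero.

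If $m<j$, then $t(J)\ge\binom{j-1}{k-1}=\frac1{2k}\binom jk$. So the set $K$ of Lemma~\ref{lem:glue} contains all but $t(J)/40$ members of $\cF(J)$. The members it contains are supports of $L(K\cup E,J)$. This space contains $\R^E$ and has dimension at most $j$, because $|K\cup E|\le20k^2$. By Lemma~\ref{lem:count}, the number of these members that meet $I$ is at most
\[
\binom{j+k-1}{k}-\binom{m+k-1}{k}\le\theta\,t(J),\qquad\text{where }\ \theta=\frac{\binom{j+k-1}{k}}{\binom jk}=\prod_{a=0}^{k-1}\frac{j+a}{j-a}.
\]
Here we used $\binom{m+k-1}{k}\ge\theta\binom mk$, which is trivial for $m<k$ and holds for $m\ge k$ because the product decreases in $j$. Finally,
\[
\theta\le\exp\frac{k(k-1)}{j-k+1}\le\exp\tfrac12<1.65,
\]
which proves~\eqref{eq:local}.

\emph{Step 2: sets with two partners.} Draw $J$ uniformly among the $j$-sets. It contains a given $k$-set with probability $\rho=\binom jk/\binom rk$, so $\mathbb E\,t(J)=\rho F$. It contains two given distinct $k$-sets with probability at most $\rho\frac{j-k}{r-k}\le\rho/18$. A set with at least two partners thus belongs to $\cF(J)$ with probability at least $35\rho/18$. Taking expectations in~\eqref{eq:local}, the number of such sets that meet $I$ is at most
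\[
\tfrac{18}{35}\cdot1.675\,F<0.87F .
\]

\emph{Step 3: sets with $V_S=V'_T$.} Suppose that $V_S=V'_T$ and $i\in S\cap I$. Each $d'_a$ with $a\in T$ equals $Dz_a$ for some $z_a\in\R^S$. This $z_a$ is the only $k$-sparse representation of $d'_a$ in $D$, so it does not depend on $S$. For some $a\in T$ we have $i\in\supp(z_a)$. As $d_i$ is missing, this $z_a$ has at least two non-zero entries, and hence $a\in I$. So $S$ contains one of at most $q$ fixed sets of size at least two. Since $q\binom{r-1}{k-1}=\sum_S|S\cap I|\le kF$, the number of such $S$ is at most
\[
q\binom{r-2}{k-2}\le\frac{k(k-1)}{r-1}\,F\le\frac F{36}.
\]

All other $k$-sets that meet $I$ are blocking, and $1-0.87-1/36>1/10$.
\end{proof}

Lemma~\ref{lem:key} already proves uniqueness when $\cH$ consists of all $k$-sets. To obtain a small family, we use the standard union bound over zero patterns. A theorem of R\'onyai, Babai and Ganapathy~\cite{RBG} states that $m$ polynomials of degree at most $d$ in $v$ variables have at most $\binom{md+v}{v}$ zero patterns. A zero pattern is the set of those polynomials that vanish at a given point.

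\begin{proof}[Proof of Theorem~\ref{th:2}]
\emph{Step 1: counting patterns.} The \emph{pattern} of a pair $(D,D')$ records which sets of at most $2k$ columns of $[D,D']$ are independent. The pattern determines the blocking sets. Indeed, it determines whether $V_S=V'_T$. Moreover, $T$ is a partner of $S$ if and only if $d_i\in V_{S\setminus\{i\}}+V'_T$ for all $i\in S$, as one sees by taking a generic combination of these $k$ relations.

The pattern is the zero pattern of at most $(2r)^{2k}$ Gram determinants, each of degree at most $4k$. So if $v$ entries of $[D,D']$ vary and the others are fixed, the number of patterns is at most
\begin{equation}\label{eq:patterns}
\big(4k(2r)^{2k}+1\big)^v\le(2r)^{2.5kv}.
\end{equation}

\emph{Step 2: choosing $\cH$.} Let $\cH$ consist of $h$ independent uniform $k$-sets, and note that $h\ge1000k^2r\log(2r)$. We require three properties.
\begin{enumerate}
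\item[(a)] Every index lies in a member of $\cH$.
\item[(b)] $\cH$ contains a blocking set for every pair $(D,D')$ with $\krank(D)\ge\sigma$ and at least $\sigma/(4k)$ missing atoms.
\item[(c)] $\cH$ contains a blocking set for every pair $(G,\Id_r)$ of the following form: $G$ is invertible; it has $q$ missing atoms, where $1\le q<\sigma/(4k)$; each of these has at most $k^2$ non-zero entries; and $Ge_i=e_i$ for all other indices $i$.
\end{enumerate}

Property (a) fails with probability at most $r\exp(-hk/r)\le r(2r)^{-1000k^3}$.

For (b), a generic linear map $\R^p\to\R^{2k}$ preserves the pattern. So~\eqref{eq:patterns} with $v=4kr$ bounds the number of patterns, over all $p$, by $(2r)^{10k^2r}$. By Lemma~\ref{lem:key}, a fraction at least $\sigma/(80r)$ of the $k$-sets is blocking for each relevant pattern. Thus (b) fails with probability at most
\[
(2r)^{10k^2r}\exp\big(-h\sigma/(80r)\big)\le(2r)^{-2.5k^2r}.
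\]

For (c), fix $q$. There are at most $r^{q(k^2+1)}$ ways to choose the missing columns and $k^2$ positions in each. Using~\eqref{eq:patterns} with $v=k^2q$, there are at most $(2r)^{4k^3q}$ patterns in total. Since $\krank(G)=r$, Lemma~\ref{lem:key} gives a blocking fraction of at least $kq/(20r)$. Thus (c) fails with probability at most
\[
\sum_{q\ge1}(2r)^{4k^3q}\exp\big(-hkq/(20r)\big)\le\sum_{q\ge1}(2r)^{-46k^3q}.
\]
The three failure probabilities sum to less than $1/r$.

\emph{Step 3: uniqueness.} Assume (a)--(c). Let $(D,B)$ satisfy conditions~1 and~2, and let $(D',B')$ be another decomposition of $DB$. Let $I$ index the missing atoms, let $q=|I|$, and normalize so that $d'_i=d_i$ for $i\notin I$. If $q=0$, then $D'=D$, and $B'=B$ because $\krank(D)\ge2k$.

Suppose that $q\ge1$. No member of $\cH$ is blocking, so (b) gives $q<\sigma/(4k)$, and hence $2k(q+1)\le\sigma$. We reduce this situation to a complete dictionary. Write $y_I$ for the vector $y$ with its entries outside $I$ set to zero. To each column $x$ of $B$, with corresponding column $y$ of $B'$, associate
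\[
z=x-(y-y_I).
\]
This vector is $2k$-sparse, and $Dz=D'y_I\in V'_I$. Let $L$ be the span of all these vectors.

The map $D$ is injective on the span of any $q+1$ of them, and $\dim V'_I\le q$. So $\dim L\le q$, and $D$ is injective on $L$. By (a) and condition~2, the columns of $B$ span $\R^r$. As $z_I=x_I$, we get $\dim L\ge q$. Therefore $D$ maps $L$ bijectively onto $V'_I$.

Define $A\in\R^{r\times r}$ by $Ae_i=e_i$ for $i\notin I$, and by $Ae_i\in L$ and $DAe_i=d'_i$ for $i\in I$. Then $D'=DA$. For every data point, $x-Ay=z-Ay_I$ lies in $L\cap\ker D=\{0\}$. So $B=AB'$, and $A$ is invertible because $\rank(B)=r$. With $G=A^{-1}$, we have
\[
GB=\Id_r\,B'\qquad\text{and}\qquad D=D'G .
\]

For $i\notin I$, we have $Ge_i=e_i$. For $i\in I$, the column $Ge_i$ is not a multiple of a unit vector, since $d_i$ is missing. It has at most $k^2$ non-zero entries: $e_i$ is a combination of $k$ columns of $B$, so $Ge_i$ is a combination of $k$ columns of $B'$. By (c), some member of $\cH$ is blocking for $(G,\Id_r)$. This is impossible, because $(G,B)$ and $(\Id_r,B')$ decompose the same matrix and $B$ satisfies condition~2.
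\end{proof}

Together, the two theorems show that the bound $k^2$, obtained in~\cite{CG} for complete dictionaries with $r=k+1$, is the exact threshold for any number of atoms.

\begin{corollary}\label{cor:1}
Let $\krank(D)\ge\min(r,36k^2)$. If every $k$-set carries $k^2$ points in general position, then $(D,B)$ is essentially unique. For every such $D$, the statement is false with $k^2-1$ points.
\end{corollary}

\begin{proof}
If $r<36k^2$, then $\rank(M)=r$, so every competitor has Kruskal rank $r$. Theorem~\ref{th:1} with $s=k$ applies. Otherwise, fix $S$. Each coordinate in $S$ vanishes on at most $k-1$ of its points, so at least $k^2-k(k-1)=k$ of them have support exactly $S$. Theorem~\ref{th:2} applies with $\sigma=36k^2$. The last claim is Lemma~\ref{lem:tight} with $s=k$ and the competitor~\eqref{eq:shear}.
\end{proof}

The proof uses only a separating family in the first case and the family $\cH$ in the second, so polynomially many samples suffice in both.

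\section{Conclusion and Further Work}

Deterministic identifiability from polynomially many samples does not require a complete dictionary. Independence of any $36k^2$ atoms is enough, and $k$ points per support then replace the $(k-1)\binom rk+1$ points of~\cite{GH}. The numbers of points per subspace in Theorems~\ref{th:1} and~\ref{th:2} and in Corollary~\ref{cor:1} are optimal. Three questions remain open.
\begin{enumerate}
\item Kruskal rank $2k$ is not enough for Theorem~\ref{th:2} (Lemma~\ref{lem:curve}), while $36k^2$ is. We do not know whether $\mathcal O(k)$ suffices.
\item The family $\cH$ is obtained at random, and we do not claim that its size is optimal. An explicit family of polynomial size would be desirable.
\item Our results concern exact decompositions. Stability under noise, which~\cite{GH} proves with binomially many samples, remains to be established under the conditions of Theorem~\ref{th:2}.
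\end{enumerate}

\end{document}
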